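\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{nosep,leftmargin=2em}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Env}{Env}
\DeclareMathOperator{\ch}{ch}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Anchored Optimism in Sequential General-Sum Games:\\
Polylogarithmic Individual Regret in Trees of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In a normal-form game with $m$ players and $n$ actions, uncoupled learning can keep every player's regret at $O(\sqrt m\log n)$. The known bounds for sequential games instead grow with the number of information sets. With only two stages of play, this number can be exponential in $m$, and chance moves can make it arbitrarily large.

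We remove this dependence while keeping the regret polylogarithmic in the horizon $T$. Consider any general-sum game of perfect recall in which a play contains at most $D$ decision nodes, at each of which at most $m$ players choose among at most $n$ actions. We give deterministic uncoupled dynamics under which every player's regret is at most $(Cm^3D\log^2(nT))^{D+1}$. At any fixed depth, play therefore approaches coarse correlated equilibrium at rate $\mathrm{poly}(m,\log(nT))/T$, however large the tree. We also show that all deterministic dynamics incur regret $(m\log n)^{D-1-o(1)}$ when $n$ is large, so the exponent has to be linear in the depth.

The upper bound comes from a structural result: no-regret play can stay within a small multiplicative distance of a curve whose total length is polylogarithmic. We obtain this by changing Optimistic Hedge so that it extrapolates from a lazily moving anchor. The analysis uses a discrete chain rule whose error does not accumulate over time.
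\end{abstract}

\section{Introduction}\label{sec:intro}

The regret of a player in a repeated game is the amount by which their cumulative loss exceeds that of their best fixed strategy. If all regrets after $T$ rounds are at most $R$, the average play is an $(R/T)$-approximate coarse correlated equilibrium. An adversary can force regret of order $\sqrt T$, but players who all use an optimistic algorithm do much better~\cite{RS13,SALS15}. In normal-form games with $m$ players and $n$ actions, Daskalakis, Fishelson and Golowich~\cite{DFG21} obtained regret $O(m\log n\log^4T)$. The dependence on $T$ was later removed~\cite{LFO26,ALM26}, and the best bound is now $O(\sqrt m\log n)$~\cite{SP26,HL26}.

Dagan, Eisen, Erez and Koren~\cite{DEEK26} drew attention to the other parameter in such bounds, the size of the game. They showed that the horizon-independent regret of Optimistic Hedge with a fixed learning rate can be as large as $2^{\Omega(mn)}$. In normal form this defect belongs to one algorithm, and adaptive learning rates cure it~\cite{HL26}.

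Many of the games to which regret minimization is applied are sequential~\cite{ZJBP07}, and there every bound we know of has a similar defect. The best one comes from running a normal-form algorithm on the set $\mathcal V$ of reduced pure strategies~\cite{FLLK22,HL26}, and it equals $O(\sqrt m\log|\mathcal V|)$. Suppose that $m$ players each choose one of $n$ actions, see each other's choices, and choose once more. Then $\log|\mathcal V|\ge n^{m-1}\log n$, so the guarantee says nothing for exponentially many rounds. Against an adversary, a dependence on $\log|\mathcal V|$ is unavoidable~\cite{FKF24}. Self-play is known to improve the dependence on the horizon, and it is natural to ask for both improvements at once:
\begin{center}
\emph{Can uncoupled players of a sequential general-sum game achieve\\ polylogarithmic regret, regardless of the size of the game tree?}
\end{center}
We prove that they can at every fixed depth, and we determine the cost of depth up to a constant factor in the exponent.

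\subsection{Main results}

The games we consider have perfect recall, simultaneous moves and chance moves. At most $m$ players move at a node, each with at most $n$ actions, and a play contains at most $D$ decision nodes. The information structure is otherwise arbitrary. In particular, players need not know how many moves have been made. Each player sees only their own expected loss vector.
\begin{enumerate}[label=(\roman*),topsep=\medskipamount]
\item \emph{Polylogarithmic regret in trees of any size.} Explicit deterministic dynamics guarantee each player regret at most $(Cm^3D\log^2(nT))^{D+1}$ (Theorem~\ref{thm:main}). They reach an $\varepsilon$-coarse correlated equilibrium in $(mD\log(2n/\varepsilon))^{O(D)}/\varepsilon$ rounds.
\item \emph{Play that hardly moves.} At every information set, the local regret is $O(m^2D^2\log^4(nT))$ times the largest counterfactual loss seen there. The local strategy stays within a factor $e^{\pm8/m}$ of a curve of total $\ell_1$ length $O(m^2D\log^2(nT))$ (Theorem~\ref{thm:local}). Both bounds are polynomial in the depth.
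\item \emph{A lower bound of the same form.} For fixed $D$ and $n$ at least a suitable polynomial in $m$, all deterministic dynamics have regret $(m\log n)^{D-1-o(1)}$ in some $m$-player game, at a horizon $T\le n$ (Theorem~\ref{thm:lower}). This holds even if the players pool their observations.
\end{enumerate}
In the two-stage example, (i) replaces $n^{m-1}$ by a polynomial in $m$ and $\log(nT)$. In the regime of (iii), the optimal exponent of $m\log n$ lies between $D-1$ and $3D+3$.

We do not determine the exact exponent, and our upper bound is not independent of $T$. The results concern regret and the number of rounds. In each round a player still makes one pass over their own information sets.

\paragraph{Techniques.}
A player's regret splits into local regrets, one for each information set. A local regret is proportional to the largest probability with which the opponents \emph{ever} lead play to that set. These maxima have a small sum if the opponents' strategies travel a short total distance. Existing analyses bound the sum of the \emph{squared} step lengths, which allows a slow drift through the whole tree. We make each unit of distance earn a fixed amount of negative regret, however slowly it is covered, and we spend these earnings on lowering the learning rate. This can happen only logarithmically often, which bounds the distance. The argument is short in continuous time, and a chain rule based on local polynomial approximation carries it over to discrete rounds.

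\subsection{Related work}

\paragraph{Fast rates in sequential games.}
The decomposition into local regrets is counterfactual regret minimization (CFR)~\cite{ZJBP07}. An optimistic version of CFR has regret $O(T^{1/4})$~\cite{FKBS19}. Regret that is polylogarithmic in $T$, or independent of it, follows from kernelization~\cite{FLLK22,LFO26,HL26} or from lifted regularization~\cite{FAL22}. All of these bounds are polynomial in the number of information sets. Fan, Kroer and Farina~\cite{FKF24} show that no choice of regularizer on a player's strategy space substantially improves the factor $\log|\mathcal V|$ in the standard analysis.

\paragraph{Rates independent of the dimension.}
The closest precedents are zero-sum. Sherman's area convexity~\cite{She17} solves games between a box and a simplex in $\widetilde O(1/\varepsilon)$ iterations, using a regularizer that couples the two players. Feige and Kilian~\cite{FK97} showed that one-round refereed games can be decided in polynomial space, while polynomially many rounds capture exponential time. This is complexity-theoretic evidence that depth must be paid for.

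\paragraph{Borrowed ideas.}
Slowing down when regret is negative is the principle of cautious optimism~\cite{SPF25,HL26}. Bounds on squared step lengths appear in~\cite{AFKLLS22,FAL22}. Our floor on the weights is a form of fixed share~\cite{HW98}, and our anchor is a smoothed play operator from the theory of hysteresis~\cite{KP89}. What we call the envelope is known as coverability in reinforcement learning~\cite{XFBJK23}. Our update is a linear multistep method of Adams type~\cite{HNW93}; other higher-order predictors are used in~\cite{LFO26,ALM26}. Approximating a trajectory by polynomials on short windows, with the error controlled on a complex disk, is the temporal approximation idea of~\cite{DEEK26}, which builds on~\cite{DFG21}.

\section{Problem setting}\label{sec:setting}

\paragraph{Games.}
A game is a finite rooted tree whose leaves $z$ carry a loss $L_i(z)\in[0,1]$ for each player $i$. An internal node is either a chance node, with a fixed distribution on its children, or a decision node, with a nonempty set of \emph{movers}. The nodes at which player $i$ moves are partitioned into information sets $I$, each with an action set $A_I$. The children of a decision node correspond to the joint actions of its movers. We assume \emph{perfect recall}: all nodes of an information set of player $i$ are preceded by the same sequence of pairs (information set, action) of player $i$.

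The class $\cG(m,n,D)$ consists of the games with at most $m$ movers per node, at most $n$ actions per information set, and at most $D$ decision nodes per path. The total number of players is unrestricted. An $m$-player normal-form game has $D=1$, and an ordinary extensive-form game has $m=1$.

A strategy profile $x$ gives a distribution $x_I$ on each $A_I$. We write $L_i(x)$ for the expected loss and $\pi^x(h)$ for the probability of reaching node $h$. The latter is a product along the path to $h$, and $\pi^x_{-i}(h)$ is the same product without the factors of player $i$.

\paragraph{Repeated play and feedback.}
Each player knows their own information sets and how these follow one another, as well as $m,n,D$ and $T$. Losses and chance probabilities are unknown. In round $t$ the players choose a profile $x^t$, and player $i$ observes the usual sequence-form loss vector
\[
 g_i^t(I,a)=\sum_{z:\ (I,a)\text{ is the last move of $i$ before }z}\pi^{x^t}_{-i}(z)\,L_i(z).
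\]
The regret of player $i$, with the maximum taken over their pure strategies $\sigma$, is
\[
 \Reg_i(T)=\max_\sigma\sum_{t=1}^T\bigl(L_i(x^t)-L_i(\sigma,x^t_{-i})\bigr).
\]

\paragraph{Counterfactual losses.}
For an information set $I$ of player $i$, let
\[
 \ell_I(a)=\sum_{h\in I}\pi^x_{-i}(h)\,\E\bigl[L_i\mid\text{play starts at $h$ and $i$ chooses $a$ there}\bigr],
 \qquad r_I(a)=\ip{x_I}{\ell_I}-\ell_I(a),
\]
where all other moves follow $x$. Let $\ch(I,a)$ consist of the information sets of player $i$ at which their most recent move is $(I,a)$. By perfect recall,
\begin{equation}\label{eq:recursion}
 \ell_I(a)=g_i(I,a)+\sum_{J\in\ch(I,a)}\ip{x_J}{\ell_J},
\end{equation}
so the player can compute $\ell_I$ from their feedback. Each $\ell_I(a)$ is a polynomial in the entries of $x$, with nonnegative coefficients and degree at most $mD$.

\paragraph{Notation.}
We assume $n,T\ge2$ and put
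\[
 H=mD,\qquad \Lambda=\lceil\log_2(nT)\rceil\ge2,\qquad W=4\Lambda^2 .
\]
Other logarithms are natural, and $\lesssim$ hides absolute constants. We fix real weights $\beta_0,\dots,\beta_W$ with
\begin{equation}\label{eq:beta}
 \sum_{k=0}^W|\beta_k|\le2,\qquad \sum_{k=0}^W\beta_kP(-k)=\int_0^1P(z)\,dz\quad\text{for all polynomials $P$ of degree at most $\Lambda$}.
\end{equation}
They exist by Lemma~\ref{lem:beta} and can be found by a linear program. Note that $\sum_k\beta_k=1$.

\paragraph{Anchored Optimistic Hedge.}
A separate copy of the following learner runs at each information set $I$; we omit the index $I$. It keeps positive \emph{weights} $w(a)$, positive \emph{anchors} $v(a)$ and a \emph{temperature} $\tau>0$. Its state is $S=(\log w,\log v,\log\tau)$. Its strategy $x$ and its anchor distribution $p$ are
\[
 x(a)\propto\frac{w(a)^2}{v(a)},\qquad p(a)\propto v(a).
\]
From the state and the counterfactual loss $\ell$, it computes
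\begin{gather*}
 b(a)=m\log\frac{w(a)}{v(a)},\qquad q(a)=b(a)^{2\Lambda-1},\qquad \xi(a)=\frac1{nT\,w(a)},\qquad \Gamma=\sum_a\Bigl(\frac{\ell(a)}\tau\Bigr)^{2\Lambda},\\
 \Psi=\sum_a\Bigl(\frac{w(a)^2}{v(a)}+v(a)\Bigr),\qquad G=\frac1\Psi\sum_aq(a)\Bigl(\frac{w(a)^2}{v(a)}-v(a)\Bigr).
\end{gather*}
The two factors in each term of $G$ have the same sign, so $G\ge0$. The \emph{velocity} $F$ has one entry for each entry of the state:
\begin{equation}\label{eq:field}
 F_{\log w(a)}=\frac{r(a)}\tau+G+\xi(a),\qquad F_{\log v(a)}=q(a)+G,\qquad F_{\log\tau}=\frac G{4\Lambda}+40H\,\Gamma .
\end{equation}
The learner starts from $w^1=v^1\equiv1/|A_I|$, plays uniformly, and sets $\tau^1=2\norm{\ell^1}_\infty$. After round $t$ it updates
\begin{equation}\label{eq:update}
 S^{t+1}=S^t+\eta\sum_{k=0}^W\beta_kF^{t-k},\qquad \eta=\frac c{H^2\Lambda^3},
\end{equation}
where $F^t$ is the velocity in round $t$, $F^t=F^1$ for $t\le1$, and $c>0$ is a small absolute constant.

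If $\ell^1_I=0$, the polynomials $\ell_I(a)$ vanish identically, because $x^1$ has full support. Such an information set is \emph{inactive}: it has no state and keeps $x_I=p_I$ uniform.

\section{Technical overview}\label{sec:overview}

We now give the formal statements and the ideas behind them. The main result is the following.

\begin{theorem}[Polylogarithmic regret in trees of any size]\label{thm:main}
There are absolute constants $c,C>0$ such that in every game of $\cG(m,n,D)$, if all players run Anchored Optimistic Hedge, then every player $i$ has
\[
 \Reg_i(T)\le\bigl(C\,m^3D\log^2(nT)\bigr)^{D+1}.
\]
\end{theorem}

\subsection{From regret to envelopes}

Consider a game in which an opponent publicly picks one of $n$ rooms and the two players then play matching pennies in that room. An adversary who uses a fresh room in every round forces linear regret for $n$ rounds. So what matters is how many rooms the opponent effectively visits. For distributions $\mu^1,\dots,\mu^T$ on a finite set, we measure this by the \emph{envelope}
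\begin{equation}\label{eq:env}
 \Env(\mu)=\sum_a\max_{t\le T}\mu^t(a)\;\le\;1+\sum_{t<T}\norm{\mu^{t+1}-\mu^t}_1 .
\end{equation}
Let $M_I=\max_{t\le T}\norm{\ell^t_I}_\infty$.

\begin{lemma}[Envelope reduction]\label{lem:reduction}
Suppose that $\sum_{t\le T}r^t_I(a)\le BM_I$ for all $I$ and $a$. Suppose also that at every decision node, the joint action distributions of any subset of the movers have envelope at most $E$, where $E\ge2$. Then $\Reg_i(T)\le2BE^{D-1}$ for every player $i$.
\end{lemma}

Small individual envelopes are not enough here. With two actions each player has envelope at most $2$, but the joint envelope of $m$ players can be $2^m$. Path lengths behave better, because they add over the players.

\subsection{Anchors: low regret along a short path}

\begin{theorem}[Local regret and path length]\label{thm:local}
In the setting of Theorem~\ref{thm:main}, every information set $I$ satisfies:
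\begin{enumerate}[label=(\alph*),topsep=\smallskipamount]
\item $\sum_{t\le T}r_I^t(a)\lesssim H^2\Lambda^4M_I$ for all $a$;
\item $e^{-8/m}\le x_I^t(a)/p_I^t(a)\le e^{8/m}$ for all $a$ and $t\le T$;
\item $\sum_{t<T}\norm{p_I^{t+1}-p_I^t}_1\lesssim mH\Lambda^2$.
\end{enumerate}
\end{theorem}

Since $m$ only needs to be an upper bound on the number of movers, the factor in (b) can be brought as close to $1$ as desired.

If $w^t$ denotes the weights of Hedge, then Optimistic Hedge plays proportionally to $(w^t)^2/w^{t-1}$. Our learner replaces $w^{t-1}$ by the anchor. The high power in $q$ keeps the anchor almost still while $w/v$ is well inside the band $e^{\pm1/m}$, and drags it along at the edges of the band.

To see why this helps, imagine the state following the velocity in continuous time. The terms $r(a)/\tau$ do not change $\Psi$, because $\ip xr=0$. Dragging the anchor decreases $\log\Psi$ at rate $G$, which is at least of order $1/m$ times the speed of $p$. This gain is \emph{linear} in the distance travelled. Adding $G$ to all log-weights restores $\Psi$. The log-weights stay in an interval of length $O(\Lambda)$, so the total amount added must be offset by negative regret, and this pays for raising $\log\tau$ at rate $G/(4\Lambda)$. Regret cannot fall below $-TM_I$. Hence $\tau\lesssim TM_I$, which bounds the integral of $G$ and with it the length of the path.

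The remaining terms are safeguards. The term $\xi$ keeps the weights away from zero, and $\Gamma$ keeps the temperature above the scale of the losses.

\subsection{Temporal approximation: a discrete chain rule}

The argument above uses exact cancellations. An ordinary discretization would add an error in every round. The weights $\beta_k$ make the \emph{total} error small, for all analytic functions of the state at once.

Write $\norm\cdot$ for the maximum norm on $\C^N$ and $\cB(S,\rho)$ for its open balls. Given a vector field $F$, let $\dot f(S)=Df(S)[F(S)]$ be the derivative of a function $f$ along $F$.

\begin{theorem}[Discrete chain rule]\label{thm:chain}
Let $1\le t\le T$, let $S^j=S^1$ for $j\le1$, and let
\[
 S^{j+1}=S^j+\eta\sum_{k=0}^W\beta_kF(S^{j-k})\qquad(1\le j\le t).
\]
Suppose that $F$ is holomorphic with $\norm F\le K$ on $U=\bigcup_{j\le t}\cB(S^j,\rho)$, and that $\lambda:=\eta KW/\rho\le1/20$. Then every holomorphic $f:U\to\C$ with $|f|\le B$ satisfies $\eta|\dot f(S^j)|\le\lambda B$ for $j\le t$, and
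\begin{equation}\label{eq:chain}
 \Bigl|f(S^u)-f(S^s)-\eta\sum_{j=s}^{u-1}\dot f(S^j)\Bigr|\le30\lambda B\qquad(1\le s\le u\le t+1).
\end{equation}
\end{theorem}

The dimension $N$ does not appear, so we can apply the theorem to the joint state of all learners in the tree.

\subsection{The lower bound: a counter with hidden keys}

\begin{theorem}[The cost of depth]\label{thm:lower}
Let $m\ge2$ and $D,k\ge1$ be integers. Put $R=k\lfloor m/2\rfloor$ and $T=(R+1)^D-1$, and suppose that $n\ge(16D(R+1))^{9Dk}$. For all deterministic dynamics, even with access to every player's feedback, there is an $m$-player game in $\cG(m,n,D)$ with $\max_i\Reg_i(T)\ge T/(8m)$.

In particular, if $n\ge3$ and $n\ge(mD\log n)^{45D}$, there is a horizon $T\le n$ at which all deterministic dynamics have, in some such game,
\[
 \max_i\Reg_i(T)\ge\frac1{8m}\Bigl(\frac{m\log n}{270\,D\log(mD\log n)}\Bigr)^D .
\]
\end{theorem}

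Each stage of the game has $R$ gates, and a gate opens when two designated players both present the right key. The numbers of gates passed in the $D$ stages are the digits of a counter. Some player has instantaneous regret until the counter reaches its maximum, and one round of feedback reveals only the keys for one increment. To hide the other keys from feedback of infinite precision, we perturb their indicator functions to be exactly orthogonal to past play.

\section{Proof of the discrete chain rule}\label{sec:chain}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
\emph{Step 1: quadrature and Lipschitz bounds.}
Let $\psi$ be holomorphic on $\{|z|<4W\}$ with $|\psi|\le A$. By Cauchy's estimate, its Taylor polynomial of degree $\Lambda$ has error at most $A4^{-\Lambda}/3$ on $\{|z|\le W\}$. So \eqref{eq:beta} gives
\begin{equation}\label{eq:quad}
 \Bigl|\int_0^1\psi(z)\,dz-\sum_k\beta_k\psi(-k)\Bigr|\le A4^{-\Lambda}\le A/T .
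\end{equation}
Cauchy's estimate along complex lines gives, for each $j\le t$,
\[
 \norm{DF}\le\frac{2K}\rho,\quad\norm{Df}\le\frac{2B}\rho,\quad|\dot f|\le\frac{2BK}\rho\ \text{ on }\cB(S^j,\tfrac\rho2),\qquad
 \norm{D\dot f}\le\frac{8BK}{\rho^2}\ \text{ on }\cB(S^j,\tfrac\rho4).
\]
At the center it gives $\eta|\dot f(S^j)|\le\eta BK/\rho=\lambda B/W$, which proves the first claim.

\emph{Step 2: comparison with the exact flow.}
For $j\le t$, consider the holomorphic curves $Y$ on $\{|z|<4W\}$ with $\norm{Y-S^j}\le4\lambda\rho$. The map $Y\mapsto S^j+\eta\int_0^zF(Y)$ sends this set to itself and contracts it by the factor $8\lambda<1$. Its fixed point $Y_j$ satisfies $Y_j'=\eta F(Y_j)$ and $\norm{Y_j(z)-S^j}\le\eta K|z|$. Define
\[
 e_j=\norm{S^{j+1}-Y_j(1)},\qquad E_j=\sum_{k=1}^We_{j-k}.
\]
Consecutive iterates differ by at most $2\eta K$. Hence $\cB(S^j,\rho/4)$ contains the iterates $S^{j-W},\dots,S^{j+1}$, the curve $Y_j$, and the arcs $Y_{j-k}([0,1])$ for $k\le W$.

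Let $\Delta_k=\norm{S^{j-k}-Y_j(-k)}$, so that $\Delta_0=0$. For $k<W$, the two solutions $z\mapsto Y_{j-k-1}(1+z)$ and $z\mapsto Y_j(z-k)$ differ by at most $\Delta_k+e_{j-k-1}$ at $z=0$. Gr\"onwall's inequality on $[-1,0]$ gives $\Delta_{k+1}\le\exp(2\lambda/W)(\Delta_k+e_{j-k-1})$. Therefore
\begin{equation}\label{eq:shadow}
 \norm{S^{j-k}-Y_j(-k)}\le2E_j\qquad(0\le k\le W).
\end{equation}

\emph{Step 3: the errors have a small sum.}
For $1\le j\le t$, apply \eqref{eq:quad} to each coordinate of $F\circ Y_j$ and use \eqref{eq:shadow}:
\[
 e_j=\eta\,\Bigl\|\sum_k\beta_kF(S^{j-k})-\int_0^1F(Y_j(z))\,dz\Bigr\|\le\frac{8\lambda}WE_j+\frac{\eta K}T .
\]
For $j\le0$ we have $S^{j+1}=S^j$, so $e_j\le\eta K$. Put $\bar e=\sum_{j=1-W}^te_j$. Since $\sum_{j=1}^tE_j\le W\bar e$, summation gives $\bar e\le W\eta K+8\lambda\bar e+\eta K$. Hence $\bar e\le4\lambda\rho$.

\emph{Step 4: summing the increments of $f$.}
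We have $f(Y_j(1))-f(S^j)=\eta\int_0^1\dot f(Y_j(z))\,dz$. Applying \eqref{eq:quad} to $\dot f\circ Y_j$ and using \eqref{eq:shadow} again,
\[
 \Bigl|f(S^{j+1})-f(S^j)-\eta\sum_k\beta_k\dot f(S^{j-k})\Bigr|\le\frac{2B}\rho e_j+\frac{2\eta BK}{\rho T}+\frac{32\eta BK}{\rho^2}E_j .
\]
Summed over $s\le j<u$, the right side is at most $(8+2+128\lambda)\lambda B\le17\lambda B$. Shifting the index of the sum $\eta\sum_{j=s}^{u-1}\dot f(S^{j-k})$ by $k\le W$ changes it by at most $2\lambda B$, by Step~1. Since $\sum_k\beta_k=1$ and $\sum_k|\beta_k|\le2$, removing all shifts costs at most $4\lambda B$. This proves \eqref{eq:chain}.
\end{proof}

\section{Proof of the regret upper bound}\label{sec:upper}

From now on $S$ is the joint state of all active information sets. It determines the profile $x$, and hence all counterfactual losses. So \eqref{eq:field} defines a vector field $F(S)$, and self-play is the recursion of Theorem~\ref{thm:chain}. A dot denotes the derivative along this field, and a superscript $t$ denotes evaluation at $S^t$.

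\subsection{An invariant region}

Let $\cK$ be the set of real states such that, at every active information set and for every action,
\begin{equation}\label{eq:region}
 \Gamma\le2,\qquad\xi(a)\le4,\qquad|q(a)|\le8 .
\end{equation}
Losses are nonnegative, so $|r(a)|\le\norm\ell_\infty$. Also $2\Lambda-1\ge3$. On $\cK$ we therefore have
\begin{equation}\label{eq:basic}
 |r(a)|\le\norm\ell_\infty\le2\tau,\qquad|b(a)|\le2,\qquad0\le G\le8 .
\end{equation}
Put $\rho=1/(100H\Lambda)$.

\begin{lemma}[Analyticity]\label{lem:analytic}
There is an absolute constant $C_1$ such that for every $S\in\cK$, the functions $F,\Gamma,\xi(a),q(a)$ are holomorphic on $\cB(S,\rho)$ and satisfy there $\norm F\le C_1H$ and $|\Gamma|,|\xi(a)|,|q(a)|\le9$.
\end{lemma}

\begin{proof}
Primes denote values at a point of the ball. Each of $w(a)$, $v(a)$ and $\tau$ is multiplied by a factor $e^\omega$ with $|\omega|<\rho$, and $w(a)^2/v(a)$ by such a factor with $|\omega|<3\rho$. The only denominators that could vanish are $\sum_aw(a)^2/v(a)$ and $\Psi$. At $S$ these are sums of positive terms, so their moduli shrink by a factor no smaller than $2-e^{3\rho}\ge e^{-4\rho}$. This proves holomorphy and gives $|x'(a)|\le e^{7\rho}x(a)$.

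Since $\ell(a)$ has nonnegative coefficients and degree at most $H$, we get $|\ell'(a)|\le e^{7H\rho}\ell(a)$. Thus $|r'(a)/\tau'|\lesssim1$ and $|\Gamma'|\le e^{16H\Lambda\rho}\Gamma\le3$. Clearly $|\xi'(a)|\le5$. Next, $|b'(a)-b(a)|\le2m\rho\le1/(50\Lambda)$, so $|q'(a)|\le e^{1/25}\max\{1,|q(a)|\}\le9$. Finally $|G'|\le9e^{7\rho}$. The bound on $F$ follows from \eqref{eq:field}.
\end{proof}

We use Theorem~\ref{thm:chain} with $K=C_1H$, so that $\lambda=400C_1c$. We fix $c$ small enough that
\[
 \lambda\le\tfrac1{300},\qquad\eta H\le\tfrac1{16},\qquad32\eta W\le\log2 .
\]

\begin{lemma}[Invariance]\label{lem:invariance}
The states $S^1,\dots,S^{T+1}$ lie in $\cK$.
\end{lemma}

\begin{proof}
Each constraint in \eqref{eq:region} has the form $f\le\theta$, where $(f,\theta)$ is $(\Gamma,2)$, $(\xi(a),4)$ or $(\pm q(a),8)$. We first show that on $\cK$,
\begin{equation}\label{eq:inward}
 f\ge\theta-1\quad\Longrightarrow\quad\dot f\le0 .
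\end{equation}
If $\xi(a)\ge3$, then $F_{\log w(a)}\ge-2+3>0$, so $\dot\xi(a)<0$. Next,
\[
 \dot b(a)=m\bigl(r(a)/\tau+\xi(a)-q(a)\bigr),\qquad|r(a)/\tau+\xi(a)|\le6 .
\]
When $|q(a)|\ge7$, the sign of $\dot b(a)$ is therefore opposite to that of $q(a)$, and $q(a)$ is an increasing function of $b(a)$.

It remains to treat $\Gamma$. At any active information set, put $y(a)=2r(a)/\tau+2\xi(a)-q(a)$, so that $|y(a)|\le20$. Then $\dot x(a)=x(a)(y(a)-\ip xy)\le40x(a)$. Since this holds throughout the game, $\dot\ell(a)\le40H\ell(a)$. Together with $\dot\tau\ge40H\Gamma\tau$, this gives $\dot\Gamma\le80H\Lambda\,\Gamma(1-\Gamma)$. This proves \eqref{eq:inward}.

At $S^1$ we have $\Gamma\le n4^{-\Lambda}\le1$, $\xi(a)\le1$ and $q(a)=0$. So $f^1\le\theta-1$ for every constraint. Suppose that $S^1,\dots,S^t\in\cK$ for some $t\le T$, and let $s\le t$ be the last index with $f^s\le\theta-1$. By Lemma~\ref{lem:analytic}, Theorem~\ref{thm:chain} applies with $B=9$. By \eqref{eq:inward}, $\dot f^j\le0$ for $s<j\le t$. Hence
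\[
 f^{t+1}\le f^s+\eta\dot f^s+270\lambda\le\theta-1+279\lambda\le\theta.\qedhere
\]
\end{proof}

We may now apply \eqref{eq:chain} over the whole horizon.

\subsection{Local regret}

Theorem~\ref{thm:local} is trivial at inactive information sets. Fix an active one, and write $M=M_I>0$ and $\tau^*=\max_{t\le T+1}\tau^t$.

\begin{lemma}[Bounded weights]\label{lem:weights}
For all $a$ and $t\le T+1$, we have $\Lambda\le2\Lambda-\log w^t(a)\le4\Lambda$.
\end{lemma}

\begin{proof}
By \eqref{eq:field},
\[
 \dot\Psi=\sum_a\frac{w(a)^2}{v(a)}\Bigl(\frac{2r(a)}\tau+G+2\xi(a)-q(a)\Bigr)+\sum_av(a)\bigl(q(a)+G\bigr).
\]
The terms with $r$ vanish because $\ip xr=0$. The terms with $G$ add up to $G\Psi$, and those with $q$ add up to $-G\Psi$. On $\cK$ we have $w(a)/v(a)=e^{b(a)/m}\le e^2$, so
\[
 \dot\Psi=\frac2{nT}\sum_a\frac{w(a)}{v(a)}\le\frac{15}T .
\]
Let $\Psi^*=\max_{t\le T+1}\Psi^t$. Applying \eqref{eq:chain} with $B=2\Psi^*$ and using $\Psi^1=2$ gives $\Psi^*\le2+15\eta+60\lambda\Psi^*$, so $\Psi^*\le4$. The AM--GM inequality gives $w^t(a)\le\Psi^t/2\le2$. Also $w^t(a)\ge1/(4nT)$ by \eqref{eq:region}. The claim follows from $\log2\le\Lambda$ and $\log(4nT)\le2\Lambda$.
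\end{proof}

\begin{lemma}[Cost of tracking the scale]\label{lem:scale}
$\eta H\sum_{t\le T}\tau^t\Gamma^t\le M$.
\end{lemma}

\begin{proof}
Let $f=M\tau/(M+\tau)$, with $M$ regarded as a constant. On the balls around the iterates $\tau$ has positive real part, so $f$ is holomorphic and $|f|\le M$. Thus \eqref{eq:chain} gives $\eta\sum_{t\le T}\dot f^t\le2M$. At real states $\dot f\ge40H\tau\Gamma M^2/(M+\tau)^2\ge0$, and this is at least $4H\tau\Gamma$ when $\tau\le2M$. So the rounds with $\tau^t\le2M$ contribute at most $M/2$. In every other round $\tau^t\Gamma^t\le nM2^{1-2\Lambda}\le M/T$, and these rounds contribute at most $\eta HM\le M/2$.
\end{proof}

\begin{lemma}[Regret and temperature]\label{lem:regret}
For all $a$, $\sum_{t\le T}r^t(a)\le168\Lambda M/\eta$. Moreover $\tau^*\lesssim TM$.
\end{lemma}

\begin{proof}
Let $\varphi=\tau\,(2\Lambda-\log w(a))$. By Lemma~\ref{lem:weights}, $\Lambda\tau\le\varphi\le4\Lambda\tau$ at every iterate, and $|\varphi|\le5\Lambda\tau^*$ on the balls around the iterates. At every iterate,
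\[
 \dot\varphi=\varphi\Bigl(\frac G{4\Lambda}+40H\Gamma\Bigr)-r(a)-\tau G-\tau\xi(a)\le-r(a)+160\Lambda H\tau\Gamma .
\]
We have $\varphi^1\le8\Lambda M$ and $150\lambda\le\frac12$. So \eqref{eq:chain} and Lemma~\ref{lem:scale} give, for all $u\le T+1$,
\begin{equation}\label{eq:key}
 \eta\sum_{t<u}r^t(a)+\Lambda\tau^u\le168\Lambda M+\tfrac12\Lambda\tau^* .
\end{equation}
Let $s$ be an index with $\tau^s=\tau^*$. Since $\dot\tau\ge0$, applying \eqref{eq:chain} to $f=\tau$ with $B=2\tau^*$ gives $\tau^{T+1}\ge\tau^*-60\lambda\tau^*\ge\tau^*/2$. The regret bound follows from \eqref{eq:key} with $u=T+1$. Taking $u=s$ instead and using $r^t(a)\ge-M$ gives $\frac12\Lambda\tau^*\le168\Lambda M+\eta TM$.
\end{proof}

\subsection{The length of the anchor's path}

\begin{lemma}[Total gain]\label{lem:gain}
$\eta\sum_{t\le T}G^t\lesssim H\Lambda^2$.
\end{lemma}

\begin{proof}
Every entry of $x^t$ is at most $n$ times the corresponding entry of $x^1$, so $M\le n^H\norm{\ell^1}_\infty$. Let $f=\log\tau-\log\tau^1$ and $A=\max_{t\le T+1}|f^t|$. Lemma~\ref{lem:regret} gives $f^t\lesssim H\Lambda$. Apply \eqref{eq:chain} with $B=A+1$, noting that $\dot f\ge G/(4\Lambda)\ge0$. First, $f^t\ge-(A+1)/10$ for all $t$, and so $A\lesssim H\Lambda$. Second, $\eta\sum_{t\le T}G^t/(4\Lambda)\le A+(A+1)/10$.
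\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Part (a) is Lemma~\ref{lem:regret}. Part (b) follows from $x(a)\propto p(a)e^{2b(a)/m}$ and $|b(a)|\le2$.

For (c), we first compare $\ip p{|q|}$ with $G$ on $\cK$. We have
\[
 G\Psi=\sum_av(a)\,|q(a)|\,\bigl|e^{2b(a)/m}-1\bigr|,\qquad\Psi\le(1+e^4)\sum_av(a).
\]
If $|b(a)|\ge\frac12$, then $|e^{2b(a)/m}-1|\ge1/(2m)$. Otherwise $|q(a)|\le2^{1-2\Lambda}\le1/T$. Hence
\begin{equation}\label{eq:speed}
 \ip p{|q|}\lesssim mG+1/T .
\end{equation}
The term $G$ in $F_{\log v(a)}$ is the same for all actions. So \eqref{eq:update} gives $p^{t+1}(a)\propto p^t(a)e^{\omega^t(a)}$, where $\omega^t=\eta\sum_k\beta_kq^{t-k}$ and $\norm{\omega^t}_\infty\le16\eta\le1$. In particular $p^t(a)\le e^{32\eta W}p^{t-k}(a)\le2p^{t-k}(a)$ for $k\le W$. Lemma~\ref{lem:tilt} now gives
\[
 \norm{p^{t+1}-p^t}_1\le4\ip{p^t}{|\omega^t|}\le8\eta\sum_k|\beta_k|\,\ip{p^{t-k}}{|q^{t-k}|}.
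\]
Sum over $t$, recalling that $q^t=0$ for $t\le1$. By \eqref{eq:speed} and Lemma~\ref{lem:gain},
\[
 \sum_{t<T}\norm{p^{t+1}-p^t}_1\le16\eta\sum_{t\le T}\ip{p^t}{|q^t|}\lesssim mH\Lambda^2.\qedhere
\]
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Fix a pure strategy $\sigma$ of player $i$. Let $\mathcal I_\sigma$ be the collection of information sets of player $i$ at which their earlier moves agree with $\sigma$. By \eqref{eq:recursion}, for any profile $x$,
\[
 r_I(\sigma(I))=\ip{x_I}{\ell_I}-g_i(I,\sigma(I))-\sum_{J\in\ch(I,\sigma(I))}\ip{x_J}{\ell_J}.
\]
Sum this over $I\in\mathcal I_\sigma$. The inner products cancel, except at the information sets where player $i$ makes a first move. The surviving ones add up to $L_i(x)$, and the terms $g_i$ add up to $L_i(\sigma,x_{-i})$, both without the common contribution of plays in which $i$ never moves. This gives the CFR identity~\cite{ZJBP07}
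\[
 L_i(x)-L_i(\sigma,x_{-i})=\sum_{I\in\mathcal I_\sigma}r_I(\sigma(I)).
\]
Put $y^t=(\sigma,x^t_{-i})$. For $I\in\mathcal I_\sigma$ we have $\norm{\ell^t_I}_\infty\le\sum_{h\in I}\pi^{x^t}_{-i}(h)=\sum_{h\in I}\pi^{y^t}(h)$. The regret against $\sigma$ is therefore at most $B\sum_h\max_t\pi^{y^t}(h)$, where $h$ ranges over all decision nodes.

Give each edge of the tree a weight equal to its largest conditional probability under $y^1,\dots,y^T$. Then $\max_t\pi^{y^t}(h)$ is at most the product of the weights on the path to $h$. The weights leaving a chance node sum to $1$. Those leaving a decision node sum to at most $E$, because player $i$ always makes the same choice there. Dividing the latter weights by $E$ defines a random walk down the tree that may stop early. Such a walk visits at most one decision node having exactly $k$ decision nodes above it. So these nodes contribute at most $E^k$ to the sum, and $\sum_{k<D}E^k\le2E^{D-1}$.
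\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take any subset of the movers at a decision node, with information sets $I_1,\dots,I_k$, where $k\le m$. By Theorem~\ref{thm:local}(b), $\bigotimes_jx^t_{I_j}\le e^8\bigotimes_jp^t_{I_j}$ entrywise. The $\ell_1$ distance between two product distributions is at most the sum of the distances between their factors. By \eqref{eq:env} and Theorem~\ref{thm:local}(c),
\[
 \Env\Bigl(\bigotimes_jx_{I_j}\Bigr)\le e^8\Bigl(1+\sum_j\sum_{t<T}\norm{p_{I_j}^{t+1}-p_{I_j}^t}_1\Bigr)\lesssim m^2H\Lambda^2=m^3D\Lambda^2 .
\]
So Lemma~\ref{lem:reduction} applies with $E=O(m^3D\Lambda^2)$ and, by Theorem~\ref{thm:local}(a), with $B=O(m^2D^2\Lambda^4)$. After enlarging the constant in $E$, we have $2B\le E^2$, and hence $\Reg_i(T)\le E^{D+1}$.
\end{proof}

\section{Proof of the regret lower bound}\label{sec:lower}

Let $m,D,k,R,T$ be as in Theorem~\ref{thm:lower}, and put $Q=16D(R+1)$ and $n_0=Q^{9D}$.

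\subsection{The game}

There are $D$ stages. In stage $d$, each player $j$ chooses an action in $[n_0]^k$, a set of size at most $n$. Chance then announces a digit $\alpha_d\in\{0,\dots,R\}$. Players observe the digits and their own actions only. We identify $\alpha=(\alpha_1,\dots,\alpha_D)$ with an integer in $\{0,\dots,T\}$ written in base $R+1$, with $\alpha_1$ the most significant digit. A leaf is a pair $(\alpha,a)$, where $a$ lists all actions taken.

\paragraph{Gates and keys.}
After the digits $\alpha_1,\dots,\alpha_{d-1}$, stage $d$ has $R$ \emph{gates}. The $l$th one is named by the integer with digits $(\alpha_1,\dots,\alpha_{d-1},l,0,\dots,0)$. Each of $1,\dots,T$ names exactly one gate.

Form $\lfloor m/2\rfloor$ disjoint pairs of players. Assign to each $l\in[R]$ a different combination of a pair and a coordinate in $[k]$. The two players of the pair are the \emph{guards} of every $l$th gate. For each gate $s$ and each of its guards $j$, we will choose a \emph{key} $a^*_{s,j}\in[n_0]$ and a function $u_{s,j}:[n_0]\to\R$ with
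\begin{equation}\label{eq:keys}
 \norm{u_{s,j}-\mathbf 1_{a^*_{s,j}}}_\infty\le Q^{-3D}.
\end{equation}
This function is always evaluated at the assigned coordinate of player $j$'s action in the stage of gate $s$.

\paragraph{Chance and losses.}
Fix a leaf $(\alpha,a)$. Let $P_{d,l}$ be the product of the $u_{s,j}$ over the first $l$ gates $s$ of stage $d$ and their guards $j$. Set $P_{d,0}=1$ and $P_{d,R+1}=0$. Define
\[
 \chi_d=P_{d,\alpha_d}-P_{d,\alpha_d+1},\qquad\kappa_d=\Bigl(1-\frac1{4D}\Bigr)\chi_d+\frac4Q,\qquad\kappa=\prod_d\kappa_d .
\]
Chance announces $\alpha_d$ with probability $\kappa_d$. These numbers sum to $1$ over $\alpha_d$, since the $\chi_d$ telescope and $4(R+1)/Q=1/(4D)$.

If $\alpha<T$, let $d^*$ be the last stage with $\alpha_{d^*}<R$. Gate $\alpha+1$ is then the $(\alpha_{d^*}+1)$th gate of that stage. For each of its two guards $i$, put
\[
 Z_i=(1-u_{\alpha+1,i})\,P_{d^*,\alpha_{d^*}}\prod_{d\ne d^*}\chi_d .
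\]
In all other cases put $Z_i=0$. The losses are $L_i(\alpha,a)=\frac14(1+Z_i/\kappa)$.

A superscript $\circ$ denotes the value obtained when every $u_{s,j}$ is replaced by the indicator of its key. Then $\chi_d^\circ\in\{0,1\}$ indicates that exactly $\alpha_d$ gates are passed in stage $d$, where a gate is passed if it and all earlier gates of the stage receive both keys. Put $\chi^\circ=\prod_d\chi^\circ_d$. For a guard $i$ of gate $\alpha+1$, the value $Z_i^\circ\in\{0,1\}$ indicates that $\chi^\circ=1$ and that $i$ failed to present the key to this gate.

\begin{lemma}[The game is valid]\label{lem:valid}
Under \eqref{eq:keys}, we have $\kappa_d>0$, $L_i\in[0,1]$ and $|Z_i-Z_i^\circ|\le Q^{-D}$.
\end{lemma}

\begin{proof}
A product of at most $2RD$ functions $u_{s,j}$ differs from its $\circ$ version by at most $(1+Q^{-3D})^{2RD}-1\le Q^{-2D}$. Since $Z_i$ is a signed sum of at most $2^D$ such products, $|Z_i-Z_i^\circ|\le Q^{-D}$. Likewise $|\chi_d-\chi^\circ_d|\le2Q^{-2D}$. Hence $\kappa_d\ge1/Q$ always, and $\kappa_d\ge1-1/(4D)$ when $\chi_d^\circ=1$.

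If $Z_i^\circ=0$, then $|Z_i|\le Q^{-D}\le\kappa$. If $Z_i^\circ=1$, then $\kappa\ge\frac34$, so $0\le Z_i/\kappa\le2$. In both cases $L_i\in[0,1]$.
\end{proof}

\subsection{Hiding the keys}

For a profile $x$ and a fixed $\alpha$, let $\E^x_\alpha$ be the expectation over $a$ when each player follows their strategy and is shown the digits of $\alpha$. Under this distribution the players' action sequences are independent, and
\begin{equation}\label{eq:lossform}
 L_i(x)=\sum_\alpha\E^x_\alpha[\kappa L_i]=\frac14+\frac14\sum_\alpha\E^x_\alpha Z_i .
\end{equation}
A \emph{monomial for $\alpha$} is a product $\mu=\prod_dP_{d,l_d}$ with $l_1,\dots,l_D\in\{0,\dots,R\}$. It factors as $\mu=\prod_j\mu_j$, where $\mu_j$ collects the functions $u_{s,j}$ of player $j$.

\begin{lemma}[Exact hiding]\label{lem:hiding}
For all deterministic dynamics there are keys and functions satisfying \eqref{eq:keys} such that the profiles $x^1,\dots,x^T$ played in the resulting game have the following property. If $\mu$ is a monomial for $\alpha$ and $\mu_j$ involves a gate $s\ge t$, then $\E^{x^t}_\alpha\mu_j=0$.
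\end{lemma}

\begin{proof}
We run the dynamics against an adversary. After seeing $x^s$, the adversary fixes the two functions of gate $s$ and then returns feedback for round $s$.

\emph{Choosing the functions.}
Let $j$ be a guard of gate $s$. We require $\E^{x^t}_\alpha\mu_j=0$ for every $t\le s$, every $\alpha$, and every monomial $\mu$ for $\alpha$ such that $s$ is the largest gate in $\mu_j$. All other factors of these $\mu_j$ are already fixed. So these are at most $(T+1)^3\le Q^{3D}$ homogeneous linear equations in $u_{s,j}\in\R^{n_0}$.

Let $\Pi$ be the orthogonal projection onto the span of their coefficient vectors. Its trace is at most $Q^{3D}$, so some $a^*\in[n_0]$ has $\norm{\Pi\mathbf 1_{a^*}}_2^2\le Q^{3D}/n_0=Q^{-6D}$. Take $a^*_{s,j}=a^*$ and $u_{s,j}=\mathbf 1_{a^*}-\Pi\mathbf 1_{a^*}$. This satisfies \eqref{eq:keys} and all the equations. After round $T$ the game is fully defined, and the profiles produced have the stated property.

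\emph{Giving the feedback.}
For fixed $\alpha$ and fixed actions of player $i$, consider the expectation of $\kappa L_i=(\kappa+Z_i)/4$ over the other players' actions under $\E_\alpha^{x^t}$. The entries of $g_i^t$ are sums of such expectations. Now $\kappa$ is a linear combination of monomials. When nonzero, $Z_i$ is $1-u_{\alpha+1,i}$ times a linear combination of monomials with $l_d\ge\alpha_d$ for all $d$. If $\alpha\ge1$, each of the latter involves gate $\alpha$.

In round $t$ the adversary deletes every monomial that involves a gate $s\ge t$, and computes the feedback from what remains. This removes $Z_i$ altogether when $\alpha\ge t$. What remains therefore involves only gates up to $t$, whose functions are already fixed.

In the final game, each deleted monomial involves a gate $s\ge t$, and this gate has a guard $j\ne i$. By independence and the stated property, the monomial contributes zero. So the adversary's answers are the true feedback of the final game. Being deterministic, the dynamics play $x^1,\dots,x^T$ in that game.
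\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Take the game of Lemma~\ref{lem:hiding}. Let $\sigma_i$ be a pure strategy that always presents all of player $i$'s keys. It exists because the gates that $i$ guards within a stage use different coordinates. When player $i$ follows $\sigma_i$, we have $Z_i^\circ=0$.

Fix $t\le T$. The $\chi^\circ_d$ define a valid deterministic rule for chance, so $\sum_\alpha\E^{x^t}_\alpha\chi^\circ=1$. For $\alpha=T$, the product $\prod_d\chi_d$ is a single monomial that involves gate $T\ge t$. Its expectation is zero, so $\E^{x^t}_T\chi^\circ\le Q^{-D}$. For $\alpha<T$, the equality $\chi^\circ=1$ implies that some guard of gate $\alpha+1$ failed, so $\sum_iZ_i^\circ\ge\chi^\circ$. Therefore
\[
 \sum_i\sum_\alpha\E^{x^t}_\alpha Z_i^\circ\ge1-Q^{-D}.
\]
Only $2T$ pairs $(i,\alpha)$ can have $Z_i\ne0$. By \eqref{eq:lossform} and Lemma~\ref{lem:valid},
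\[
 \sum_i\bigl(L_i(x^t)-L_i(\sigma_i,x^t_{-i})\bigr)\ge\frac14\bigl(1-(4T+1)Q^{-D}\bigr)\ge\frac18,
\]
where we used $(T+1)Q^{-D}\le1/16$. Summing over $t$ gives $\sum_i\Reg_i(T)\ge T/8$, which proves the first claim.

For the second claim, put $y=mD\log n\ge2$ and $k=\lfloor\log n/(45D\log y)\rfloor$. Then $1\le k\le\log n$ and $R+1\le mk$. So $Q\le16y\le y^5$, which gives $T\le Q^{9Dk}\le n$. Finally, $T\ge R^D$ and $R\ge mk/3\ge m\log n/(270D\log y)$.
\end{proof}

\appendix
\section{Elementary lemmas}

\begin{lemma}[Bounded quadrature weights]\label{lem:beta}
There are weights satisfying \eqref{eq:beta}.
\end{lemma}

\begin{proof}
Markov's inequality for polynomials states that a real polynomial of degree at most $\Lambda$, bounded in absolute value by $A$ on an interval of length $J$, has derivative bounded by $2\Lambda^2A/J$ there. Let $A$ be the maximum of $|P|$ on $[-W,1]$. Then $|P'|\le A/2$ on this interval. Every point of it is within distance $1$ of one of $0,-1,\dots,-W$, so $A\le2\max_k|P(-k)|$. Hence the map $(P(-k))_{k=0}^W\mapsto\int_0^1P$ is a well-defined linear functional of norm at most $2$ on a subspace of $(\R^{W+1},\norm\cdot_\infty)$. By the Hahn--Banach theorem it extends to the whole space with the same norm. The coefficients of the extension are the $\beta_k$.
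\end{proof}

\begin{lemma}[Exponential tilting]\label{lem:tilt}
Let $p$ be a distribution, let $\norm\omega_\infty\le1$, and let $p'(a)\propto p(a)e^{\omega(a)}$. Then $\norm{p'-p}_1\le4\ip p{|\omega|}$.
\end{lemma}

\begin{proof}
Let $y(a)=p(a)e^{\omega(a)}$. Then $\norm{p'-y}_1=\bigl|1-\norm y_1\bigr|\le\norm{y-p}_1\le2\ip p{|\omega|}$. The claim follows from the triangle inequality.
\end{proof}

\section*{AI disclosure}
This paper, including its proofs, was produced by an AI system. It has not been checked by a human reader or a proof assistant.

\end{document}
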